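# Two-Budget Preemptive Scheduling on Identical Machines: The Efficient Frontier Can Be Superpolynomial but Not Exponential

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Chen's scheduling model, $n$ preemptive jobs with release and due dates run on $m$ identical machines, and money can be spent to shorten them. With two budgets the feasible spending plans form a convex polygon, whose cheapest vertex can be found by Discrete Newton. We ask how many edges this polygon has when $m$ is part of the input. We show that: (1) it can have $n^{\Omega(\log n)}$ edges, even if each job responds to at most one budget; (2) it never has more than $2^{O(\sqrt n\log n)}$ edges; and (3) if at most $w$ distinct job windows overlap at any time, for a fixed $w\ge4$, the worst case is $n^{\Theta(\log n)}$. Result (2) contrasts with general networks, where two such parameters can produce exponentially many min cuts. The gap between (1) and (2) remains open.

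## 1 Introduction

Preemptive deadline scheduling has $m$ identical machines and $n\ge 2$ jobs. Job $j$ must be processed within its *window* $I_j=[r_j,d_j]$, on at most one machine at a time. Horn [8] showed that feasibility is a max flow problem. Chen [3] allowed processing times to be reduced at a cost, and the version with several budgets was posed in [3, 9]. With two budgets $z=(\lambda,\mu)\ge0$, job $j$ needs time $q_j^+(z)=\max(0,q_j(z))$, where
$$q_j(z)=p_j-a_j\lambda-b_j\mu,\qquad a_j,b_j\ge0 .$$
Let $\mathcal F$ be the set of $z$ for which a schedule exists. McCormick, Oriolo and Peis [10] show that $\mathcal F$ is a polyhedron defined by exponentially many cut constraints. Their Newton-B algorithm finds the vertex at which the *efficient frontier* of $\mathcal F$ passes a given slope. A planner who wants to see the whole trade-off needs every edge of this frontier, and so we ask how many edges there are.

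Earlier work suggests two opposite answers. With one monotone parameter on the source arcs, min cuts are nested and only linearly many occur [6]. Also, feasible processing times form a polymatroid, and planar *projections* of polymatroids have polynomial size (see [11]). However, $\mathcal F$ is a planar *section*, which makes it a parametric min cut object. In general networks there can be exponentially many parametric min cuts [2], and Allman, Lo and McCormick [1] show that two monotone parameters suffice for this. Horn's network is structured, but it can have $\Theta(n^2)$ arcs. For its frontier we know of no earlier superpolynomial lower bound and no subexponential upper bound.

We show that the worst case is neither polynomial nor exponential. The *overlap* of an instance is the largest number of distinct windows with a common interior point.

1. The frontier can have $n^{\Omega(\log n)}$ edges. Our instances have overlap at most 4, and they lie in the narrower case of [9] where no job responds to both budgets. Already $O(\log^2n)$ machines allow superpolynomially many edges (Section 3).
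2. The frontier has at most $2^{O(\sqrt n\log n)}$ edges, for any number of machines and any real data. The proof exploits a schedule in which the processing rates of all jobs together have total variation only $O(n)$ (Section 4).
3. With overlap $w$ the frontier has at most $n^{O(\min(w,m)\log n)}$ edges. Thus our lower bound is tight, up to the constant in the exponent, for each fixed $w\ge4$ (Section 5).

Section 6 discusses tracing the frontier and the remaining gap.

## 2 The Efficient Frontier

The release and due dates divide time into at most $2n-1$ *slots*, where slot $i$ has length $\Delta_i$. By [8], a schedule can be specified by *rates* $x_{ji}\in[0,1]$, zero for slots outside $I_j$, such that $\sum_jx_{ji}\le m$ and $\sum_i\Delta_ix_{ji}=q_j^+(z)$.

For a job set $S$, let $n_i(S)$ count the jobs of $S$ whose windows contain slot $i$. Write $a(S)=\sum_{j\in S}a_j$, and similarly for other sums. Define
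$$f(S)=\sum_i\Delta_i\min(m,n_i(S)),\qquad s_z(S)=f(S)-q(S,z).$$
We call $s_z(S)$ the *slack* of $S$. By Max Flow/Min Cut, a schedule exists if and only if $q^+(S,z)\le f(S)$ for all $S$. As $f$ is monotone, this gives
$$\mathcal F=\{z\ge0\mid s_z(S)\ge0\text{ for all }S\}.\tag{1}$$
For $z\in\mathcal F$ the slack is submodular and non-negative, and so
$$\max\{s_z(S\cup S'),\,s_z(S\cap S')\}\le s_z(S)+s_z(S').\tag{2}$$

The *frontier* consists of the edges of $\mathcal F$ that are neither horizontal nor vertical; there are at most two others. It is the graph $\mu=g(\lambda)$ of a decreasing piecewise linear convex function. For each frontier edge $e$ we fix a set $S_e$ whose constraint defines $e$. Then $b(S_e)>0$, and $e$ has slope $\theta_e=-a(S_e)/b(S_e)$.

## 3 Superpolynomial Frontiers

**Earlier constructions.** Carstensen [2] and Mulmuley and Shah [12] showed that parametric shortest paths can have $n^{\Omega(\log n)}$ breakpoints, and Gajjar and Radhakrishnan [5] extended this to planar graphs. We borrow their recursion, which extracts one digit of the parameter per level.

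**Our contribution.** Jobs interact only through the number of them that compete for a slot, so we cannot choose arc costs freely. We recast the recursion as the maximization of a quadratic with a restricted sign pattern, and show that every such quadratic can be realized by jobs.

A *chain form* is a function
$$E_t(y)=\sum_{i=1}^L\big(\alpha_iy_i^2+(\beta_i+\gamma_it)y_i\big)+\sum_{i=1}^{L-1}c_iy_iy_{i+1}$$
with integer coefficients, where $\alpha_i\le0$ and $c_i>0$. The next lemma is proved in the Appendix.

**Lemma 1.** *Let $K\ge1$ and $N\ge2$ be integers, $L=2^K$, and $M=4KN$. There is a chain form with coefficients of absolute value at most $(KN)^{O(K)}$, and there are $N^K$ values $t\in[1,N+\frac14]$, with the following property. For each of these values, $E_t$ has a maximizer $y^t$ over $\{0,\dots,M\}^L$ that beats all other points by at least 1, and the points $y^t$ are distinct.*

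**Theorem 1.** *For all integers $K\ge1$ and $N\ge2$ there is an instance with $16KN$ machines and $O(2^KK^2N^2)$ jobs whose frontier has at least $N^K$ edges. It has overlap at most 4, integer data of $O(K\log(KN))$ bits, and $a_jb_j=0$ for all $j$.*

Taking $N=2^K$ gives $n^{\Omega(\log n)}$ edges. Taking $N=K$ gives $n^{\Omega(\log\log n)}$ edges on $O(\log^2n)$ machines.

*Proof.* Take the chain form of Lemma 1. Put $m=4M$ and $Z=N+1$, and let $\Omega_0,\Omega$ be large integers to be chosen below.

Each slot gets a *type* in $\{0,\dots,2M\}$. Time starts with an initial slot of length $\Omega Z$ and type 0. It is followed by periods $P_1,C_1,P_2,\dots,C_{L-1},P_L$, of total length $T$. Period $P_i$ is one slot of length $\Omega_0$ and type 0. Period $C_i$ consists of $2M$ slots of length $c_i$, with types $1,\dots,2M$. Let $C_0$ and $C_L$ be empty, $c_0=c_L=0$, and $\bar c_i=c_{i-1}+c_i$. Define
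$$G_i(k)=\big(\alpha_i-\tfrac12\bar c_i\big)k^2+\big(\beta_i+\gamma_it+(2M+\tfrac12)\bar c_i\big)k,$$
where $t$ stands for $\lambda$ if $\gamma_i\le0$, and for $Z-\mu$ otherwise. There are four kinds of jobs:

- Each slot of type $\ell$ is the window of $2M-\ell$ *fillers*, with $q_j$ equal to the length of the slot.
- *Group* $i$ has $M$ jobs with window $C_{i-1}\cup P_i\cup C_i$. Its $k$th job has $q_j=G_i(k)-G_i(k-1)$.
- There are $2M$ *long* jobs, whose window is the whole horizon, with $q_j=T+\Omega(Z-\lambda)$.
- There are $2M$ *initial* jobs, whose window is the initial slot, with $q_j=\Omega(Z-\mu)$.

Choose $\Omega_0=(KN)^{O(K)}$ at least as large as every $p_j$ of a group job. Jobs with $p_j<0$ never need processing, so they can be deleted afterwards without changing $\mathcal F$. The claims about the number of jobs, the overlap, integrality, and $a_jb_j$ are immediate.

Define
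$$\hat E(y,z)=\sum_{i=1}^LG_i(y_i)-\sum_{i=1}^{L-1}c_i\sum_{\ell=1}^{2M}\min(\ell,\,y_i+y_{i+1}).$$
This is affine in $z$ and does not involve $\Omega$. For integers $0\le k\le2M$ we have $\sum_{\ell=1}^{2M}\min(\ell,k)=(2M+\frac12)k-\frac12k^2$. Hence $\hat E(y,z_t)=E_t(y)$ at $z_t=(t,Z-t)$. We claim that $z\in[0,Z]^2$ is feasible if and only if
$$\hat E(y,z)\le2M\Omega(\lambda+\mu-Z)\quad\text{for all }y\in\{0,\dots,M\}^L.\tag{3}$$

To prove this we look for a set $S$ of minimum slack. Adding a filler never increases the slack, so we may assume that $S$ contains all fillers. The slack is concave in the number of long jobs, so we may assume that $S$ contains none or all of them.

If it contains none, then $n_i(S)\le m$ in every slot, and $s_z(S)=\sum_{j\in S}(|I_j|-q_j(z))\ge0$. If it contains all, then the initial slot is already full, and we may add all initial jobs. Since $G_i$ is concave, a best choice of $y_i$ jobs from group $i$ is the first $y_i$ of them. The slack of the resulting set is
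$$2M(\Omega Z+T)-2M\big(T+\Omega(2Z-\lambda-\mu)\big)-\hat E(y,z),$$
which proves the claim.

By Lemma 1 there is a radius $\epsilon\le\frac12$, with $1/\epsilon=(KN)^{O(K)}$, such that $y^t$ is the unique maximizer of $\hat E(\cdot,z)$ throughout the disc of radius $\epsilon$ around $z_t$. Choose $\Omega=(KN)^{O(K)}$ with $\Omega\epsilon>|\hat E|$ on all these discs. Then $z_t+(\epsilon/2,0)$ is feasible and $z_t-(\epsilon/2,0)$ is not. So an edge of $\mathcal F$ crosses the disc, and there the constraint of $y^t$ is the only tight one in (3). Different values of $t$ therefore give different edges. These edges lie on the frontier, because their sets contain both long and initial jobs. □

## 4 A Subexponential Bound

**Theorem 2.** *For any number of identical machines and any real data with $a,b\ge0$, the frontier has at most $2^{O(\sqrt n\log n)}$ edges.*

The plan is to zoom in on an edge by repeatedly narrowing the range of slopes. At each step, some class of jobs either stops mattering or merges with another class. A class with few jobs and slowly varying rates has a short description, and we exclude such classes by cutting the frontier in advance. The remaining classes are so large that only $O(\sqrt n)$ steps are possible.

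Our classes are an approximate version of the Picard–Queyranne components [14], and their merging resembles contraction in strongly polynomial flow algorithms [13]. The ingredient specific to scheduling is Lemma 2.

### 4.1 Low Variation and Steady Runs

View the rate of job $j$ as a step function of time that is zero outside $I_j$. Let $\operatorname{var}(x_j)$ be the sum of the absolute values of its jumps.

**Lemma 2.** *Every $z\in\mathcal F$ has a schedule with $\sum_j\operatorname{var}(x_j)\le4n$.*

*Proof.* Take the schedule minimizing $\sum_{i,j}\Delta_ix_{ji}^2$. Consider the boundary between slots $i$ and $i+1$. Let $\nu$ be the number of jobs released or due there, and let $C$ be the set of jobs whose windows contain both slots.

Suppose that $x_{ji}>x_{j,i+1}$ for some $j\in C$. Moving a little work of $j$ from slot $i$ to slot $i+1$ would lower the objective, so slot $i+1$ is full. No $j'\in C$ has $x_{j'i}<x_{j',i+1}$, since we could then make room by moving the same amount of work of $j'$ the other way, which also lowers the objective.

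Thus no rate in $C$ increases. The total rate of $C$ is at most $m$ in slot $i$ and at least $m-\nu$ in slot $i+1$. So the jumps of the jobs in $C$ sum to at most $\nu$. The case $x_{ji}<x_{j,i+1}$ is symmetric.

The jobs outside $C$ contribute at most another $\nu$, and this also covers the two ends of the horizon. The numbers $\nu$ sum to $2n$. □

Call an affine function *simple* if it has the form
$$h(z)=q(U,z)-\sum_i\Delta_ik_i,$$
where $|U|\le\sqrt n$, each $k_i\in\{0,\dots,n\}$, and $k_i\ne k_{i+1}$ for at most $2\sqrt n$ indices $i$. There are $2^{O(\sqrt n\log n)}$ simple functions.

Put $\varepsilon=1/(200n^4)$. Call a function *nearly constant* if any two of its values $v,v'$ satisfy $|v-v'|\le\varepsilon|v|$. A run of consecutive frontier edges is *steady* if, for every simple $h$, both $\lambda\mapsto h(\lambda,g(\lambda))$ and its derivative are nearly constant on the run. The Appendix proves:

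**Lemma 3.** *The frontier can be partitioned into $2^{O(\sqrt n\log n)}$ runs, each of which is steady or is a single edge.*

### 4.2 Classes of Jobs

A *family* is a non-empty set $A$ of edges from one steady run that all have the same value $B=\max_{j\in S_e}b_j$. Thus $B\le b(S_e)\le nB$ for $e\in A$. Each steady run is a union of at most $n$ families.

Let $\sigma$ be the difference between the largest and smallest slope in $A$. Let $\Lambda$ be the smallest $\lambda$-interval covering the edges of $A$, and put $\Gamma=B\sigma|\Lambda|$. By convexity, all slopes of $g$ over $\Lambda$ lie between the extreme slopes of $A$. The slack $s_z(S_e)$ is $b(S_e)$ times the height of $z$ above the line through $e$. Therefore
$$0\le s_z(S_e)\le n\Gamma\quad\text{for all $e\in A$ and all frontier points $z$ over }\Lambda.\tag{4}$$

Two jobs are in the same *class* of $A$ if they belong to exactly the same sets $S_e$, $e\in A$. A class is *live* if it lies in some but not all of these sets. The *drift* of a job set $U$ along $e$ is
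$$D_e(U)=a(U)+\theta_eb(U).$$
This is the rate at which $q(U,z)$ decreases along $e$, and it is additive in $U$.

**Lemma 4.** *Let $A$ be a family with at least two edges, and let $e\in A$.*

(i) *Every live class is $X\setminus Y$ for some sets $Y\subset X$ with $s_z(X)\le n^2\Gamma$ and $s_z(Y)\le2n^2\Gamma$ at all frontier points $z$ over $\Lambda$.*

(ii) *Every live class $U$ has $|D_e(U)|\le4n^2B\sigma$.*

(iii) *Some live class $U$ has $|D_e(U)|\ge B\sigma/(2n)$.*

*Proof.* (i) Let $U$ be live. Among the sets $S_{e'}$, $e'\in A$, let $X$ be the intersection of those containing $U$, and let $X'$ be the union of the others. Then $U=X\setminus X'$. At most $n$ of the sets are needed to form each of $X$ and $X'$. By (2) and (4), both have slack at most $n^2\Gamma$. Take $Y=X\cap X'$ and apply (2) again.

(ii) By (i), $s_z(X)-s_z(Y)=f(X)-f(Y)-q(U,z)$ changes by at most $3n^2\Gamma$ between the two ends of $\Lambda$. Hence $|a(U)+\bar\theta b(U)|\le3n^2B\sigma$, where $\bar\theta$ is the slope of the chord of $g$ over $\Lambda$. Now use $|\bar\theta-\theta_e|\le\sigma$ and $b(U)\le nB$.

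(iii) Choose $e'\in A$ with $|\theta_e-\theta_{e'}|\ge\sigma/2$. Then $D_e(S_{e'})-D_e(S_e)=b(S_{e'})(\theta_e-\theta_{e'})$ has absolute value at least $B\sigma/2$. It is a signed sum of the drifts of at most $n$ live classes. □

Now fix an edge $e$, a point $z\in e$, and a schedule $x$ for $z$ as in Lemma 2. Define the *weight* of a job set by
$$\omega(U)=\sum_{j\in U}\big(1+\operatorname{var}(x_j)\big).$$
The total weight is at most $5n$. Call $U$ *heavy* if $\omega(U)>\sqrt n$. Notice that the same weights serve for every family containing $e$.

**Lemma 5.** *Let $A$ be a family that contains $e$ and has at least two edges. Every live class $U$ of $A$ with $|D_e(U)|\ge B\sigma/(4n^2)$ is heavy.*

*Proof.* Suppose that $\omega(U)\le\sqrt n$. Write $x_i(S)=\sum_{j\in S}x_{ji}$. For any $S$,
$$s_z(S)=\sum_i\Delta_i\big(\min(m,n_i(S))-x_i(S)\big)+\sum_{j\in S}\big(q_j^+(z)-q_j(z)\big),$$
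and every term on the right is non-negative. Apply this to the sets $X,Y$ of Lemma 4(i). Since $x_i(U)=x_i(X)-x_i(Y)$ and $\min(m,n_i(S))$ is an integer, we get
$$\sum_i\Delta_i\operatorname{dist}(x_i(U),\mathbb Z)\le3n^2\Gamma,\qquad 0\le q^+(U,z)-q(U,z)\le n^2\Gamma.\tag{5}$$

Set $k_i=\lfloor x_i(U)+\xi\rfloor$, with one $\xi$ drawn uniformly from $[\frac14,\frac34]$. The probability that $k_i\ne k_{i+1}$ is at most $2|x_i(U)-x_{i+1}(U)|$. So we can fix a $\xi$ for which there are at most $2\omega(U)\le2\sqrt n$ changes. As $|U|\le\sqrt n$, the function $h=q(U,\cdot)-\sum_i\Delta_ik_i$ is then simple.

We always have $|k_i-x_i(U)|\le\frac34$, and $k_i$ is the nearest integer when $\operatorname{dist}(x_i(U),\mathbb Z)<\frac14$. Thus $|k_i-x_i(U)|\le3\operatorname{dist}(x_i(U),\mathbb Z)$. Since $q^+(U,z)=\sum_i\Delta_ix_i(U)$, it follows from (5) that $|h(z)|\le10n^2\Gamma$. By steadiness, $h$ changes along the frontier over $\Lambda$ by at most
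$$2\varepsilon|h(z)|\le\Gamma/(10n^2).$$

On the other hand, the derivative of $h$ along $e$ is $-D_e(U)$. By steadiness, the derivative keeps its sign and at least half of this absolute value over $\Lambda$. So $h$ changes by at least
$$\tfrac12|D_e(U)|\,|\Lambda|\ge\Gamma/(8n^2).$$
This is a contradiction, because $\Gamma>0$. □

*Proof of Theorem 2.* By Lemma 3 it suffices to bound the size of a family. Put $R=16n^3$, and build a tree with the family at its root. For a node with at least two edges, divide its slope range into $R$ equal parts, and take the resulting non-empty subfamilies as its children. The leaves are the single edges. We show that every leaf has depth at most $5\sqrt n$, so that there are at most $R^{5\sqrt n}=2^{O(\sqrt n\log n)}$ leaves.

Fix a leaf $e$ and its weights $\omega$. For a node $A$ on the path to $e$, define
$$\Phi(A)=\sum_{U\text{ live in }A}\min(\omega(U),\sqrt n),$$
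so that $0\le\Phi(A)\le5n$. Let $A'$ be the child of $A$ containing $e$. Every class of $A'$ is a union of classes of $A$, and every live class of $A'$ is a union of live classes of $A$. So $\Phi(A')\le\Phi(A)-\sqrt n$ if a heavy live class ceases to be live, or if two heavy live classes merge. We claim that one of these happens.

Let $\sigma$ refer to $A$. By Lemma 4(iii), $A$ has a live class $U$ with $|D_e(U)|\ge B\sigma/(2n)$. By Lemma 5 it is heavy. Let $U'\supseteq U$ be its class in $A'$. If $U'$ is not live, we are done.

Otherwise $A'$ has at least two edges, and Lemma 4(ii) applied to $A'$ gives
$$|D_e(U')|\le4n^2B\sigma/R=B\sigma/(4n).$$
Hence $|D_e(U'\setminus U)|\ge B\sigma/(4n)$. So $U'$ contains a second live class $V$ of $A$ with $|D_e(V)|\ge B\sigma/(4n^2)$. This class is also heavy by Lemma 5, which proves the claim. □

## 5 Few Windows or Few Machines

Here we adapt Gusfield's divide-and-conquer bound for parametric shortest paths [7] from a line to a convex curve. See [5, 11] for other extensions of that bound.

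**Theorem 3.** *An instance with $m$ machines and overlap $w$ has at most $n^{O(\min(w,m)\log n)}$ frontier edges. Hence, for fixed $w\ge4$ and unrestricted $m$, the maximum over instances with at most $n$ jobs and overlap at most $w$ is $n^{\Theta(\log n)}$.*

*Proof.* Choose a point just below the midpoint of each edge. The midpoints are in strictly convex position, and we keep this property. So a non-zero affine function changes sign at most twice along the sequence of points. We also choose the points generically, so that no two distinct functions among the finitely many used below agree at any of them.

A constraint violated at one of these points is tight on the corresponding edge. Thus the minimum slack is attained by a different affine function at each point. We express the minimum slack as a shortest path length in a graph with $O(n)$ layers of at most $W=(n+1)^{\min(w,m)}$ nodes each.

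If $m\le w$, decide on the jobs in order of release date. A node records the $m$ latest due dates among the jobs chosen so far, padded with $-\infty$. If $d^*$ is the least of these, then choosing $j$ adds $(d_j-\max(r_j,d^*))^+-q_j(z)$ to the slack.

If $w<m$, first split the sequence of points into $O(n^2)$ blocks on which the order of the $q_j$ is fixed, and treat each block separately. Among jobs with the same window we need only choose those with the largest $q_j$. A node in layer $i$ records how many jobs are chosen for each window containing slot $i$. Arcs join nodes that agree on their common windows. An arc into layer $i$ has length $\Delta_i\min(m,n_i(S))$, minus the $q_j$ of the chosen jobs released at the start of slot $i$.

For two nodes at most $2^k$ layers apart, list the affine function that gives their distance at each point, and merge consecutive repetitions. Let $R_k$ be the greatest length of such a list, so that $R_0\le3$. Paths through one given middle node contribute at most $2R_{k-1}$ functions. So the list has at most $2WR_{k-1}$ distinct entries.

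No two entries alternate in the pattern $h,h',h,h'$. The list is therefore a Davenport–Schinzel sequence of order 2, whose length is less than twice its number of distinct entries [16]. This gives $R_k\le4WR_{k-1}$, and $k=O(\log n)$ yields the upper bound. The lower bound is Theorem 1. □

## 6 Extensions

**Tracing the frontier:** Finding a vertex for a given slope is a linear program of polynomial size, and is the problem solved by Newton-B in [10]. The method of Eisner and Severance [4] traces a convex polygon with $O(1)$ such calls per edge. So for rational data the whole frontier can be listed in time $2^{O(\sqrt n\log n)}$ times a polynomial in the input length. By Theorem 1, no algorithm lists it in polynomial time.

**The remaining gap:** We have not determined the worst case when both the overlap and the number of machines are unrestricted. It lies between $n^{\Omega(\log n)}$ and $2^{O(\sqrt n\log n)}$. By Theorem 3, any examples beyond quasi-polynomial size need more than polylogarithmically many machines and overlapping windows.

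## References

1. M. Allman, V. Lo, and S.T. McCormick (2022). Complexity of Source-Sink Monotone 2-Parameter Min Cut. *Operations Research Letters*, **50**, 84–90.
2. P.J. Carstensen (1983). *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*. PhD thesis, University of Michigan.
3. Y.L. Chen (1994). Scheduling Jobs to Minimize Total Cost. *European J. of Operational Research*, **74**, 111–119.
4. M.J. Eisner and D.G. Severance (1976). Mathematical Techniques for Efficient Record Segmentation in Large Shared Databases. *J. ACM*, **23**, 619–635.
5. K. Gajjar and J. Radhakrishnan (2019). Parametric Shortest Paths in Planar Graphs. *Proceedings of FOCS 2019*; arXiv:1811.05115.
6. G. Gallo, M.D. Grigoriadis, and R.E. Tarjan (1989). A Fast Parametric Maximum Flow Algorithm and Applications. *SIAM J. Comput.*, **18**, 30–55.
7. D. Gusfield (1980). *Sensitivity Analysis for Combinatorial Optimization*. PhD thesis, University of California, Berkeley.
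8. W.A. Horn (1974). Some Simple Scheduling Algorithms. *Naval Research Logistics Quarterly*, **21**, 177–185.
9. S.T. McCormick (1999). Fast Algorithms for Parametric Scheduling Come from Extensions to Parametric Maximum Flow. *Operations Research*, **47**, 744–756.
10. S.T. McCormick, G. Oriolo, and B. Peis. Discrete Newton Algorithms for Budgeted Network Problems. Manuscript.
11. C. Michini and Y. Wang (2026). Polyhedral Structures for Parametric Linear Programs. arXiv:2612.23316.
12. K. Mulmuley and P. Shah (2001). A Lower Bound for the Shortest Path Problem. *J. Comput. System Sci.*, **63**, 253–267.
13. J.B. Orlin (1993). A Faster Strongly Polynomial Minimum Cost Flow Algorithm. *Operations Research*, **41**, 338–350.
14. J.-C. Picard and M. Queyranne (1980). On the Structure of All Minimum Cuts in a Network and Applications. *Math. Prog. Study*, **13**, 8–16.
15. T. Radzik (1998). Fractional Combinatorial Optimization. In *Handbook of Combinatorial Optimization*, Kluwer, 429–478.
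16. M. Sharir and P.K. Agarwal (1995). *Davenport–Schinzel Sequences and Their Geometric Applications*. Cambridge University Press.

## Appendix

### Proofs of Section 3

**Proof of Lemma 1.** Put $H=2KN$ and $Q=4N+1$. For digits $t_1,\dots,t_K\in\{1,\dots,N\}$ define
$$\varphi_k=\sum_{i>k}t_iQ^{k+1-i},\qquad t=\varphi_0 .$$
Then $\varphi_k=Q(\varphi_{k-1}-t_k)$ and $0\le\varphi_{k-1}-t_k\le\frac14$. In particular $t\in[1,N+\frac14]$.

With $t_0=0$, define vectors $\pi^k\in\mathbb Z^{2^k}$ by
$$\pi^0=(0),\qquad \pi^k=\big(\pi^{k-1},\ (t_{k-1}+t_k)\mathbf 1-\pi^{k-1}\big).$$
By induction $\pi^k$ starts with 0, ends with $t_k$, and has entries of absolute value at most $2kN$. Entry $2^k$ of $\pi^K$ is $t_k$, so $\pi^K$ determines the digits. For $y\in\mathbb Z^{2^k}$ put
$$\operatorname{dev}_k(y)=\sum_i\big|(y_{i+1}-y_i)-(\pi^k_{i+1}-\pi^k_i)\big| .$$

*Claim.* For $0\le k\le K$ and all integers $\rho$ and $\kappa\ge1$, there is a chain form $E$ in $2^k$ variables with the following property. For every choice of digits there is a constant $C$ such that
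$$E_t(y)\le C+\rho\varphi_ky_1-\kappa\operatorname{dev}_k(y)\quad\text{for all }y\in\{-H,\dots,H\}^{2^k},$$
with equality when $\operatorname{dev}_k(y)=0$.

For $k=0$ take $E_t(y)=\rho ty_1$. For $k\ge1$ put
$$W=2(|\rho|QH+\kappa),\qquad\kappa'=\kappa+3W(N+1).$$
Let $E'$ and $E''$ be the forms for $(k-1,\rho Q-2W,\kappa')$ and $(k-1,-2W,\kappa')$. Split $y=(y',y'')$ into halves. Let $u$ be the last entry of $y'$, and let $u+v$ be the first entry of $y''$. Define
$$E_t(y)=E'_t(y')+E''_t(-y'')-Wv^2-\rho Quv .$$
The last two terms equal
$$-W(y''_1)^2+(2W-\rho Q)uy''_1-(W-\rho Q)u^2 .$$
Since $W>|\rho|Q$, this shows that $E$ is a chain form.

Write $\varphi=\varphi_{k-1}$, $u=y_1+t_{k-1}+\eta$, and $v=t_k+\delta$. Let $D=\operatorname{dev}_{k-1}(y')+\operatorname{dev}_{k-1}(-y'')$. Then $|\eta|\le D$ and $\operatorname{dev}_k(y)=D+|\delta|$. By induction,
$$\begin{aligned}
E_t(y)&\le C'+C''+(\rho Q-2W)\varphi y_1+2W\varphi(u+v)-Wv^2-\rho Quv-\kappa'D\\
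&=C+\rho\varphi_ky_1+\big[(2W\varphi-\rho Qt_k)\eta-\kappa'D\big]+\big[W(2(\varphi-t_k)\delta-\delta^2)-\rho Qu\delta\big],
\end{aligned}$$
where $C$ does not depend on $y$.

The first bracket is at most $-\kappa D$, because $|2W\varphi-\rho Qt_k|\le3W(N+1)$. Since $\delta$ is an integer, $2(\varphi-t_k)\delta-\delta^2\le-|\delta|/2$. So the second bracket is at most $(-W/2+|\rho|QH)|\delta|=-\kappa|\delta|$. When $\operatorname{dev}_k(y)=0$, both inductive bounds are tight and both brackets vanish. This proves the Claim.

Take the form for $(K,0,1)$ and subtract $y_1^2$. The result equals $C$ at $\pi^K$ and is at most $C-1$ at every other point of $\{-H,\dots,H\}^L$. Shift all variables by $H=M/2$, and drop the terms that do not depend on $y$. This gives the required chain form. Each level of the recursion multiplies $\max(|\rho|,\kappa)$ by at most $(KN)^{O(1)}$, which gives the bound on the coefficients. □

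### Proofs of Section 4

We need the following form of a lemma of Goemans, which is used in the analysis of Discrete Newton (see [15]).

**Lemma 6.** *Let $c\in\mathbb R^P$ and $C\ge1$. The numbers $|v\cdot c|$, for $v\in\mathbb Z^P$ with $\|v\|_\infty\le C$, meet only $O(P\log(2PC))$ of the intervals $[2^k,2^{k+1})$, $k\in\mathbb Z$.*

*Proof.* From every second interval that is met, pick one vector, changing its sign if necessary. This gives $v_1,\dots,v_r$ with $0<v_{i+1}\cdot c\le\frac12v_i\cdot c$. Their $2^r$ subset sums have distinct inner products with $c$. They are therefore distinct integer vectors, with entries of absolute value at most $rC$. Hence $2^r\le(2rC+1)^P$. □

**Proof of Lemma 3.** Define the *scale* of a real $v\ne0$ as the pair $(\operatorname{sign}v,\lfloor\log_{1+\varepsilon}|v|\rfloor)$, and give 0 a scale of its own. The numbers of one scale form an interval, and a function whose values all have one scale is nearly constant.

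Fix a simple function $h$ with job set $U$. Its derivative along edge $e$ is
$$\frac{a(S_e)b(U)-a(U)b(S_e)}{b(S_e)} .$$
By Cramer's rule, its value at the common vertex of two frontier edges is a $3\times3$ determinant divided by a $2\times2$ determinant. The entries of these are linear forms in the at most $5n$ numbers $p_j,a_j,b_j,\Delta_i$, with integer coefficients of absolute value at most $n$.

Thus all these numerators and denominators are integer combinations of the $O(n^3)$ monomials of degree at most 3 in these numbers, with coefficients of size $O(n^3)$. By Lemma 6 their absolute values meet polynomially many intervals $[2^k,2^{k+1})$, and then so do those of their quotients. Each such interval meets $O(1/\varepsilon)$ scales. So the derivatives and the vertex values of $h$ have $n^{O(1)}$ scales.

Since $b(U)\ge0$ and $g$ is convex, $\lambda\mapsto h(\lambda,g(\lambda))$ is concave. Its derivative is monotone, and so changes scale at only $n^{O(1)}$ vertices. Its values are unimodal, and so only $n^{O(1)}$ edges have end values of different scales.

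Cut the frontier at these vertices and at both ends of these edges. Do this for every simple $h$. We get $2^{O(\sqrt n\log n)}$ runs. On any run with more than one edge, the values of each simple $h$ have a single scale, and so do its derivatives. Such a run is steady. □
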